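# Online scheduling with linear and exponential penalties on heterogeneous machines: polynomial speed thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online scheduling on $m$ machines when a job of weight $w$ and flow time $F$ pays either $wF$ or $wx^F$, for a fixed base $x>1$. Job sizes are known at release, and preemption, migration and time-sharing are allowed. We ask how much extra speed an online scheduler needs before its competitive ratio becomes finite. For linear penalties, speed $1+\varepsilon$ is known to suffice. With exponential penalties, we show that the worst-case answer is polynomial in $m$.

On related machines we determine the threshold for every speed vector up to a constant factor, and its worst case is $\Theta(\sqrt m)$. If each job is restricted to a subset of the machines and there are at most $k\le\log_2 m$ distinct speeds, the worst-case threshold is $\Theta(m^{k/(k+1)}/k^2)$. With such subsets and arbitrary speeds it is $\Theta(m/\log^2 m)$. On unrelated machines it lies between $\Omega(m/\log^2 m)$ and $O(m)$. The lower bounds hold for randomized algorithms. Our algorithms are deterministic, and they work for every nondecreasing penalty function common to the jobs, without knowing it.

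## 1 Introduction

An operating system kernel serves two kinds of work. A background task loses value steadily while it waits, so a penalty linear in its delay is reasonable. An interactive task tolerates a short delay and then quickly becomes urgent. Tang, Sheriff and Wang [1] model the second kind by an exponential penalty. They treat one machine and close by suggesting an extension to multicore processors.

Real cores are not interchangeable. They run at different speeds, and a process may carry an *affinity mask* listing the cores it can use. For linear penalties these differences are cheap to handle. Even on unrelated machines, an online scheduler is constant-competitive if its machines are faster than those of the optimum by a factor $1+\varepsilon$ [4]. On one machine, speed $2+\varepsilon$ handles every penalty function that is common to the jobs up to their weights [3]. One might therefore expect constant speed to handle exponential penalties on many machines.

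We show that it does not, and we find how much speed is needed. The table gives the worst-case speed at which a finite competitive ratio first becomes possible.

| Machines | Speed threshold |
|---|---|
| Identical, no masks | $\Theta(1)$ |
| Arbitrary speeds, no masks | $\Theta(\sqrt m)$ |
| One speed, masks | $\Theta(\sqrt m)$ |
| Two speeds, masks | $\Theta(m^{2/3})$ |
| $k\le\log_2m$ speeds, masks | $\Theta(m^{k/(k+1)}/k^2)$ |
| Arbitrary speeds, masks | $\Theta(m/\log^2m)$ |
| Unrelated | $\Omega(m/\log^2m)$ and $O(m)$ |

The lower bounds use only exponential jobs with one base, while the upper bounds hold for any common nondecreasing penalty function. The table therefore also describes the multi-machine version of the general cost problem of [3]. In every row but the last, it shows that the exponential is a hardest penalty function, up to a constant factor in speed.

## 2 Related Works

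### 2.1 Linear and Exponential Penalties on a Single Machine

Tang, Sheriff and Wang [1] work without extra speed. They state a competitive ratio of $n\log(Mn/s_{\min})$ for $n$ jobs, where $M$ is the largest linear weight and $s_{\min}$ is the smallest starting exponential penalty. We take the two penalty types from their paper and use none of its bounds. Lemma 3 below shows that such a logarithmic dependence on the weights is impossible at the speeds covered by our lower bounds.

### 2.2 Online Scheduling with General Cost Functions

Speed augmentation was introduced by Kalyanasundaram and Pruhs [2]. Im, Moseley and Pruhs [3] prove that Highest Density First is $(2+\varepsilon)$-speed $O(1)$-competitive on one machine for $\sum_jw_jg(F_j)$, simultaneously for all nondecreasing $g$. Our upper bounds seek the same kind of guarantee and use the same order on jobs.

On unrelated machines, speed $1+\varepsilon$ suffices for weighted flow time [4] and for each fixed $\ell_p$ norm of it [5, 6]. Etesami [7] treats convex costs, with guarantees that depend on their curvature.

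Anand, Bringmann, Friedrich, Garg and Kumar [8] study maximum weighted flow time. They obtain a constant ratio at speed $1+\varepsilon$ on related machines, and an $\Omega(\log m)$ lower bound on the ratio at constant speed on unrelated machines. For a common penalty function, we know of no earlier lower bound on the *speed* that is polynomial in $m$.

### 2.3 On-Line Load Balancing of Temporary Tasks

When tasks of unknown duration must be assigned irrevocably, the competitive ratio for maximum load is constant on related machines [10]. It is $\Theta(\sqrt m)$ for equal speeds with masks [9, 10], and $\Omega(m/\log m)$ on unrelated machines [11]. Those lower bounds rely on irrevocable assignments, whereas ours allow free migration.

Section 3.3 adapts an idea from the Robin Hood algorithm of [10], which sends a task to the machine that became heavily loaded most recently. Ignoring slow machines to obtain an $O(\sqrt m)$ bound, as in Section 3.1, goes back to Jaffe [12].

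## 3 Description & Analysis

An instance has finitely many jobs. Job $j$ is released at time $r_j\ge0$. At that time it reveals its size $p_j>0$, its weight $w_j>0$, and the rate $s_{ij}\ge0$ at which each machine $i$ processes it. At least one of these rates is positive.

At each moment a schedule gives job $j$ a share $y_{ij}\ge 0$ of machine $i$, subject to $\sum_jy_{ij}\le1$ and $\sum_iy_{ij}\le1$. At speed $\sigma$, job $j$ progresses at rate $\sigma\sum_iy_{ij}s_{ij}$. If it completes at time $C_j$, its flow time is $F_j=C_j-r_j$. The optimum has speed 1, and randomized algorithms face an oblivious adversary.

Machines with arbitrary rates are *unrelated*. They are *related* if $s_{ij}=s_i$ for all $j$. They have *masks* if $s_{ij}=s_i$ for $i$ in a set $M_j$, and $s_{ij}=0$ otherwise. We write $s(U)$ for the total speed of a set of machines and $w(J)$ for the total weight of a set of jobs.

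For related machines with $s_1\ge\dots\ge s_m>0$, put $S_h=s_1+\dots+s_h$ and

$$\kappa=\min_{1\le h\le m}\max\left\{\frac{s_1}{s_h},\frac{S_m}{S_h}\right\}.$$

Identical machines have $\kappa=1$. Taking the last $h$ with $s_h\ge s_1/\sqrt m$ shows that $\kappa\le1+\sqrt m$. One machine of speed 1 together with $m-1$ machines of speed $1/\sqrt m$ has $\kappa\ge\sqrt m$.

**Theorem 1.** *Let $m\ge2$, $x>1$ and $0<\varepsilon\le1$. Consider the following settings.*

- *(a) Related machines with any given speeds. Put $T=\kappa$.*
- *(b) Machines with masks and at most $k$ distinct speeds, where $1\le k\le\log_2m$. Put $T=m^{k/(k+1)}/k^2$.*
- *(c) Machines with masks and arbitrary speeds. Put $T=m/\log_2^2m$.*

*In each setting, a deterministic online algorithm of speed $O(T/\varepsilon)$ is $(1+\varepsilon)$-competitive for $\sum_jw_jg(F_j)$, simultaneously for all nondecreasing $g\ge0$. The same bounds hold for a mixture of linear and exponential jobs whose types are revealed at release.*

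*Conversely, no randomized online algorithm of speed at most $cT$ has a finite competitive ratio for $\sum_jw_jx^{F_j}$. This holds for every speed vector in (a), and for some speed vector in (b) and in (c). The constant $c>0$ and the constant in $O(\cdot)$ are absolute.*

*On unrelated machines, the upper bound holds with $T=m$ and the lower bound with $T=m/\log_2^2m$.*

All the upper bounds follow from one property. Fix a unit-speed *reference* schedule with flow times $F_j^*$, and fix $D>0$. Call job $j$ *tardy* if $F_j^*>D$, and *missed* if $F_j^*\le D<F_j$. An algorithm is *$\varepsilon$-good* if, for every instance, reference schedule and $D$,

$$w(\text{missed})\le\varepsilon\, w(\text{tardy}).$$

An $\varepsilon$-good algorithm satisfies $w(\{j:F_j>D\})\le(1+\varepsilon)\,w(\{j:F_j^*>D\})$ for all $D>0$. We also have

$$\sum_jw_jg(F_j)=\int_0^\infty w(\{j:g(F_j)>z\})\,dz.$$

On the finitely many flow times of the two schedules, the condition $g(F)>z$ is equivalent to $F>D$ for some $D>0$. Hence an $\varepsilon$-good algorithm is $(1+\varepsilon)$-competitive for every $g$.

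For a mixture of linear and exponential jobs, we double the speed and run one copy of the algorithm on each type. We compare each copy with the optimum restricted to that type.

### 3.1 Naïve Algorithm

Order the jobs by decreasing *density* $w_j/p_j$, breaking ties by order of arrival. "Denser" always refers to this order, and a *prefix* is an initial segment of it. A job is *alive* from its release until the algorithm completes it.

Given $D$, cut time into *blocks* of length $D/2$. We *attach* each missed job to the block after the one in which it is released. The job is alive throughout that block.

**Lemma 2 (counting).** *An algorithm is $\varepsilon$-good if the following holds for every instance, reference schedule, $D$ and prefix $P$. For each block $I$ to which a missed job of $P$ is attached, there are a set $J_I\subseteq P$ and a number $c_I$ such that:*

1. *$J_I$ contains all missed jobs of $P$ attached to $I$;*
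2. *the reference never processes $J_I$ at a total rate above $c_I$;*
3. *the algorithm does at least $6c_ID/\varepsilon$ work on $J_I$ during $I$.*

*Proof.* Let $V_{\rm m}$ and $V_{\rm t}$ be the total sizes of the missed and the tardy jobs of $P$. Let $\Phi=D\sum_Ic_I$.

The reference processes all missed jobs attached to $I$ within one interval of length $3D/2$. By conditions 1 and 2, $V_{\rm m}\le\frac32\Phi$.

Next consider a job of $J_I$ that the algorithm works on during $I$ and that is neither missed nor tardy. Both of its flow times are at most $D$. So the reference processes all of it within distance $D$ of $I$, which is an interval of length $5D/2$. Such jobs have total size at most $\frac52c_ID$. Summing condition 3 over the blocks gives

$$\frac6\varepsilon\Phi\le V_{\rm m}+V_{\rm t}+\frac52\Phi\le V_{\rm t}+4\Phi.$$

Thus $\Phi\le\varepsilon V_{\rm t}/2$, and so $V_{\rm m}\le\varepsilon V_{\rm t}$.

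Apply this to the prefix $\{j:w_j/p_j>z\}$ and integrate over $z>0$. This turns sizes into weights and proves the lemma. ∎

The naïve algorithm is Highest Density First on a suitable set of machines.

**Unrelated machines.** Rescale each size so that $\max_is_{ij}=1$. Run only the densest alive job, on its best machine, at speed $\sigma=12m/\varepsilon$. Take $J_I=P$ and $c_I=m$. A job of $P$ is alive throughout $I$, so the algorithm does $\sigma D/2=6mD/\varepsilon$ work on $P$ there. By Lemma 2 it is $\varepsilon$-good.

**Related machines.** Let $h$ attain the minimum defining $\kappa$. Run the $h$ densest alive jobs on the $h$ fastest machines at speed $\sigma=24\kappa/\varepsilon$. Take $J_I=P$ and $c_I=S_m$.

A missed job has size at most $s_1D$, so it runs for at most $s_1D/(\sigma s_h)\le D/4$ time. It therefore waits for at least $D/4$ time in its block. While it waits, all $h$ machines work on denser jobs. The work done on $P$ is at least $\sigma S_hD/4\ge6S_mD/\varepsilon$. By Lemma 2, this proves the upper bound in (a).

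### 3.2 Lower Bounds for Every Algorithm

Exponential penalties let an adversary enforce deadlines that the optimum itself need not meet. We choose weights so that the optimal cost of the jobs released by time $t$ is below a bound that grows exponentially in $t$. A competitive algorithm must nearly meet each deadline, because the input might end just after it. If the input continues, that job's penalty becomes negligible, and in hindsight the optimum can schedule the job differently.

A *tree instance* consists of a finite rooted tree of intervals and a set of jobs. The root is $[0,1]$, and the children of a node divide it into equal parts. Each job has a window $[r_j,d_j]$ equal to one of the nodes.

For a set $J$ of jobs, let $\mu(J)$ be the least makespan of an assignment of whole jobs to unit-speed machines, ignoring their windows. The function $\mu$ is monotone and subadditive. The instance is *locally feasible* if, for every node $I$, the jobs of $I$ and its descendants have $\mu\le3|I|$.

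**Lemma 3 (deadlines).** *Suppose that meeting all deadlines of a locally feasible tree instance with $n$ jobs requires speed at least $\Gamma$, even offline. Let $\sigma<\Gamma/864$. Then there is $\eta>0$ with the following property. For every $X>1$, every randomized online algorithm of speed $\sigma$ on the same machines has competitive ratio at least $X^{\eta/2}/n^2$ for $\sum_jw_jx^{F_j}$. This holds on instances with at most $n$ jobs whose weights differ by a factor of at most $X$.*

*Proof.* Divide all sizes by 432. The maximal nodes inside any interval $[a,b]$ have disjoint interiors, so subadditivity gives

$$\mu(\{j:[r_j,d_j]\subseteq[a,b]\})\le\frac{b-a}{144}.\tag{1}$$

By changing the unit of time, we may take the base of the penalty to be $X$. Set $w_j=X^{r_j-d_j/2}$, which lies in $[X^{-1/2},X^{1/2}]$. Job $j$ then pays $X^{C_j-d_j/2}$. Let $\mathcal I_t$ be the instance formed by the jobs released by time $t$.

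We first show that $\mathrm{OPT}(\mathcal I_t)\le nX^{t/2}$. It suffices to complete each job $j\in\mathcal I_t$ by time $(d_j+t)/2=r_j+\ell_j$, where

$$\ell_j=\frac{(d_j-r_j)+(t-r_j)}2.$$

Both $[r_j,d_j]$ and $[r_j,r_j+\ell_j]$ lie within distance $2\ell_j$ of $t$.

Cut the time axis into *cells* at the points $t\pm(9/8)^h$, for $h\in\mathbb Z$. A cell containing a point at distance $u>0$ from $t$ has length between $u/9$ and $u/8$.

One of the points $r_j+\ell_j/4$ and $r_j+3\ell_j/4$ is at distance between $\ell_j/4$ and $2\ell_j$ from $t$. Assign $j$ to a cell containing that point. The cell has length between $\ell_j/36$ and $\ell_j/4$, so it lies inside $[r_j,r_j+\ell_j]$.

Every job assigned to a cell of length $z$ has its original window inside $[t-72z,t+72z]$. By (1), all these jobs can be processed within the cell. This proves the bound on the optimum.

Now choose $\eta>0$ so small that no job can receive more than half of its size in time $\eta$ at speed $\sigma$. Suppose the algorithm has ratio at most $\rho$ on all the instances $\mathcal I_t$, and run it on the full instance.

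Fix $j$ and put $t=d_j+\eta$. Up to time $t$ the algorithm behaves as it does on $\mathcal I_t$. If $j$ is unfinished at time $t$, the cost on $\mathcal I_t$ is at least $X^{t-d_j/2}=X^{(t+\eta)/2}$. By Markov's inequality, this happens with probability at most $\rho nX^{-\eta/2}$.

If $\rho<X^{\eta/2}/n^2$, then some run completes every job $j$ by time $d_j+\eta$. In that run, each job receives at least half of its reduced size inside its window. The same shares at speed $864\sigma<\Gamma$ meet all the original deadlines, a contradiction. ∎

Since $X$ is arbitrary, the lower bounds of Theorem 1 follow once we construct locally feasible instances with $\Gamma=\Omega(T)$.

#### Case 1: Related Machines

Normalize $s_1=1$ and let $N=\lfloor S_m\rfloor\ge S_m/2$. Take a tree with depths $0,\dots,N-1$ in which every internal node has $\lceil1/s_m\rceil+1$ children. Each node $I$ has one job, of size $|I|$.

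To check local feasibility, fix a node $I$. The jobs of its strict descendants have size at most $s_m|I|$ each and at most $S_m|I|$ in total. Assign them one at a time, each to a machine whose current processing time is below $|I|$. Such a machine exists by the bound on the total size, and no machine ends above $2|I|$. Adding the job of $I$ to machine 1 gives makespan at most $3|I|$.

Suppose speed $\Gamma$ meets all deadlines. The root job forces $\Gamma\ge1$. Let $h\ge1$ be the number of machines with $s_i\ge1/(2\Gamma)$. During a job's window, the other machines can supply at most half of its size. The total size is $N$, so $\Gamma S_h\ge N/2\ge S_m/4$. Since also $s_1/s_h\le2\Gamma$, we get $\Gamma\ge\kappa/4$. This proves the lower bound in (a).

#### Case 2: Machines with Masks

Let $N$ be the largest power of two with $kN\le m$, and put $q=N^{1/(k+1)}$. For $0\le\nu\le k$, let $v_\nu$ be the largest power of two not exceeding $q^\nu$. Put $H=v_k$. Then $v_0=1$, each $v_\nu$ divides $v_{\nu+1}$, and

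$$\frac{v_{\nu+1}}{v_\nu}\le2q,\qquad \frac{m^{k/(k+1)}}{4k}\le H\le\frac Nq.\tag{2}$$

For $\nu=0,\dots,k-1$, *group* $\nu$ consists of $N$ machines of speed $v_\nu$. Any remaining machines have speed 1 and appear in no mask. Fix $H/v_{k-1}$ machines of group $k-1$ and call them the *base*. For $1\le h<H$, let $\nu(h)$ be the largest $\nu\le k-1$ such that $v_\nu$ divides $h$.

The tree is $N$-ary, with depths $0,\dots,H-1$. A node $I$ at depth $h$ is labeled by a sequence $(i_1,\dots,i_h)$, where $i_a$ ranges over group $\nu(a)$. The node has $H/v_{k-1}$ jobs, each of size $v_{k-1}|I|$. Their mask is the base together with $\{i_1,\dots,i_h\}$.

To check local feasibility, fix a node $I$ at depth $h_0$. Its own jobs take time $|I|$ on the base. For each depth $h>h_0$, choose an integer $a\in(h_0,h]$ that maximizes $\nu(a)$, and write $\nu=\nu(a)$. Assign the jobs of each descendant $(i_1,\dots,i_h)$ to machine $i_a$. These jobs have total size $H|I|$, and this size is spread equally over the $N$ machines of group $\nu$.

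We claim that $h-h_0<v_{\nu+1}$. If $\nu<k-1$, this holds because $(h_0,h]$ contains no multiple of $v_{\nu+1}$. If $\nu=k-1$, it holds because $h<H$. So fewer than $v_{\nu+1}$ depths use group $\nu$. By (2), they occupy each machine of that group for time at most

$$v_{\nu+1}\cdot\frac{H|I|}{Nv_\nu}\le\frac{2qH}{N}|I|\le2|I|.$$

The instance is therefore locally feasible.

Now consider a schedule that meets all deadlines. During the leaf $(i_1,\dots,i_{H-1})$, it can use only the base and the machines $i_a$. At most $H/v_\nu$ indices $a$ have $\nu(a)=\nu$, so the usable machines have total speed at most $(k+1)H$. The total size of the jobs is $H^2$. Hence the schedule needs speed

$$\Gamma\ge\frac H{k+1}\ge\frac{m^{k/(k+1)}}{8k^2}.$$

This proves the lower bound in (b). For $k=\lfloor\log_2m\rfloor$ we have $m^{1/(k+1)}<2$, which gives the lower bound in (c). Machines with masks are a special case of unrelated machines, so all the lower bounds are now proved.

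### 3.3 A Better Competitive Algorithm

With masks, a job may wait on its only machine behind denser jobs that could have run elsewhere. We prevent this by giving each machine a seniority and steering jobs away from senior machines. Seniority must survive short idle periods on every time scale, since the algorithm does not know $D$.

We describe a subroutine in the generality needed in Section 4. Its machines form two disjoint sets $\mathcal A$ and $\mathcal B$, and it uses only $\mathcal A$. Every mask $M_j$ lies in $\mathcal A\cup\mathcal B$, and $A_j=M_j\cap\mathcal A$ is nonempty. The parameters are $Q>0$, $\alpha>0$ and $K=432/\varepsilon$. Choices between equally good machines go to the lowest index.

At each time $t$ the subroutine does the following.

1. **First pass.** Start with $R=\emptyset$ and scan the alive jobs from densest to least dense, stopping as soon as $s(R)\ge Q$. If $A_j\not\subseteq R$, add a machine $i\in A_j\setminus R$ to $R$ and run $j$ on it at rate $\alpha s_i$. Otherwise mark $j$ as *skipped*. Call the final set $R(t)$.

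2. **Seniority.** Each machine $i\in\mathcal A$ has a continuous counter $\phi_i$, initially zero. It has slope $+1$ while $i\in R(t)$ and slope $-1$ otherwise. Define
$$b_i(t)=\min\{a\in[0,t]:\ \phi_i(u)\le\phi_i(t)\text{ for all }u\in[a,t]\}.$$
A smaller $b_i(t)$ means a more senior machine.

3. **Second pass.** Each skipped job $j$ applies to the machine of $A_j$ with the largest $b_i(t)$. Each machine runs its densest applicant at rate $KQ$, in addition to its first-pass job.

The set $R(t)$ changes only at releases and completions. Hence the functions $\phi_i$ and $b_i$ have finitely many linear pieces, and the schedule is well defined.

**Lemma 4 (seniority).** *Let $s^+$ be the largest speed in $\mathcal A\cup\mathcal B$, and let $s^-$ be the smallest speed in $\mathcal A$. The subroutine is $\varepsilon$-good if*

$$s(\mathcal B)\le Q,\qquad s^+\le Q,\qquad \alpha s^-\ge32s^+,\qquad \alpha Q\ge K\,s(\mathcal A\cup\mathcal B).\tag{3}$$

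*Proof.* We verify the conditions of Lemma 2. Fix a prefix $P$ and a block $I=[a,a+\ell)$, with $\ell=D/2$, to which a missed job of $P$ is attached.

Call a time *full* if the first pass reaches $s(R)\ge Q$ using only jobs of $P$. At any other time, every alive job of $P$ either runs in the first pass or is skipped.

#### Case 1: The Full Times in $I$ Have Measure at Least $\ell/16$

Take $J_I=P$ and $c_I=s(\mathcal A\cup\mathcal B)$. Conditions 1 and 2 are immediate. The first pass does at least $\alpha QD/32\ge6c_ID/\varepsilon$ work on $P$ during $I$, which is condition 3.

#### Case 2: The Full Times in $I$ Have Measure Less Than $\ell/16$

Let $U$ be the set of machines that belong to $R(t)$ for at least $\ell/4$ time in $I$. We always have $s(R(t))\le Q+s^+\le2Q$. Integrating over $I$ gives $s(U)\le8Q$. Take

$$J_I=\{j\in P:A_j\subseteq U\},\qquad c_I=9Q.$$

These jobs can run only on $U\cup\mathcal B$, which gives condition 2.

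Let $j$ be any missed job of $P$ attached to $I$. Its size is at most $s^+D$, so it runs in the first pass for at most $s^+D/(\alpha s^-)\le\ell/16$ time. It is therefore skipped on a set $E\subseteq I$ of measure at least $7\ell/8$. Throughout $E$ we have $A_j\subseteq R(t)$. Thus $j\in J_I$, which gives condition 1.

For condition 3 we use the classical rising sun argument. Let $f$ be continuous with $f(a)=0$, with slope $+1$ on $E$ and slope $-1$ on $I\setminus E$. Then $f(a+\ell)\ge3\ell/4$. Call $t\in E$ a *record* if $f(t)=\max_{u\in[a,t]}f(u)$.

The running maximum of $f$ grows only at records, and at rate at most 1. So the records have measure at least $3\ell/4$. Those in the second half of $I$ have measure at least $\ell/4$.

Let $t$ be a record in the second half of $I$. For every $i\in A_j$ and $u\in[a,t]$,

$$\phi_i(t)-\phi_i(u)\ge f(t)-f(u)\ge0.$$

So the machine $i$ to which $j$ applies has $b_i(t)\le a$. In the second pass this machine runs a job $j'$, which is $j$ or a denser job. In particular $j'\in P$.

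Since $j'$ also chose $i$, every $i'\in A_{j'}$ has $b_{i'}(t)\le b_i(t)\le a$. This gives $\phi_{i'}(t)\ge\phi_{i'}(a)$. So $i'$ belongs to $R$ for at least $(t-a)/2\ge\ell/4$ time in $I$. Hence $A_{j'}\subseteq U$ and $j'\in J_I$.

The subroutine therefore does at least $KQ\ell/4=54QD/\varepsilon=6c_ID/\varepsilon$ work on $J_I$ during $I$. ∎

If all speeds equal 1, take $\mathcal B=\emptyset$, $Q=\sqrt m$ and $\alpha=K\sqrt m$. The subroutine then needs speed $2K\sqrt m$, which settles the case of one speed.

## 4 A Modification for Several Speeds

We now prove the upper bounds in (b) and (c). We simulate one subroutine for each machine speed and split every job among several of them.

In setting (c), put $k=\lfloor\log_2m\rfloor$. In both settings it then suffices to use speed $O(m^{k/(k+1)}/(k^2\varepsilon))$.

Round every machine speed up to a power of two. The rounded machines can reproduce any reference schedule, and simulating them costs a factor of 2 in speed. Define

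$$\gamma=m^{1/(k+1)},\qquad \delta=2^{-1/4}\gamma,\qquad G=\delta^{k-1},\qquad Z=\frac{C_0\gamma^k}{k^2},$$

where $C_0=10\sup_{y\ge1}y^52^{-(y-1)/4}\ge10$ is an absolute constant. Since $m\ge2^k$, we have $\gamma\ge\sqrt2$ and $\delta\ge2^{1/4}$. The choice of $C_0$, together with $m=\gamma^{k+1}$, gives

$$Z\ge kG,\qquad Z^2\ge kmG.\tag{4}$$

If there are more than $k$ distinct speeds, we are in setting (c), where $\gamma<2$ and $G\le2^{k-1}$. So in both settings, every range $[v,Gv]$ contains at most $k$ distinct speeds.

For each machine speed $v$, *layer* $v$ is the subroutine with

$$\mathcal A_v=\{i:v\le s_i\le Gv\},\qquad \mathcal B_v=\{i:s_i<v\},$$

$$Q_v=\max\{Zv,\ s(\mathcal B_v)\},\qquad \alpha=\frac{KZ}k.$$

By (4) we have $Gv\le Q_v$, $\alpha v\ge KGv$ and $\alpha Q_v\ge KmGv$. So every layer satisfies (3). We give layer $v$ the multiplier

$$\lambda_v=\frac{2Zv}{Q_v}\le2.$$

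Let $u$ be the largest speed in the mask of a job. The layers *available* to that job are those with $u/G\le v\le u$, and there are at most $k$ of them. For each one, the mask lies in $\mathcal A_v\cup\mathcal B_v$ and meets $\mathcal A_v$, as the subroutine requires.

**Lemma 5.** *The multipliers of the layers available to any job sum to at least 2.*

*Proof.* Let there be $r$ available layers. Sums and products below range over them. If some $\lambda_v$ equals 2, we are done. Otherwise $Q_v=s(\mathcal B_v)>0$ for each of them, so each $v$ has a next lower machine speed $v'$.

Put $n_v=s(\mathcal B_v)/v'$. Machine $i$ contributes $\sum_{v'\ge s_i}s_i/v'\le2$ to $\sum_vn_v$. Hence $\sum_vn_v\le2m$. The product $\prod_v(v/v')$ telescopes and exceeds $G$, because the speed just below the lowest available layer is less than $u/G$. Two applications of the AM–GM inequality give

$$\sum_v\lambda_v=2Z\sum_v\frac{v/v'}{n_v}\ge2Zr\left(\frac G{\prod_vn_v}\right)^{1/r}\ge\frac{Zr^2G^{1/r}}m=\frac{C_0r^2G^{1/r}}{\gamma k^2}.$$

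If $r=k$, there are more than $k$ distinct speeds. Then $\gamma<2$, and the last expression is at least $C_0/2\ge2$.

If $r\le k-1$, then $k\ge2$. Put $y=(k-1)/r\ge1$. We obtain

$$r^2G^{1/r}=\frac{(k-1)^2\delta^y}{y^2}\ge\frac{k^2\gamma}5\cdot\frac{2^{(y-1)/4}}{y^2}\ge\frac{2k^2\gamma}{C_0}.$$

The sum is again at least 2. ∎

**The algorithm.** When a job arrives, choose an inclusion-minimal set of available layers whose multipliers sum to at least 2. By minimality, the sum is less than 4. Release a full-size copy of the job in each chosen layer, and simulate the layers independently. Until the real job finishes, process it at the sum of the rates of its copies, with the rate in layer $v$ multiplied by $\lambda_v$. Copies remain in the simulations even after the real job finishes.

**The algorithm is $4\varepsilon$-good.** A job is complete once its completed copies have multipliers summing to at least 1. So if the job is missed, its missed copies have multipliers summing to more than 1. Apply Lemma 4 to each layer, restricting the reference to the jobs of that layer. This gives

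$$w(\text{missed})\le\sum_v\lambda_v\,w(\text{missed in layer }v)\le\varepsilon\sum_v\lambda_v\,w(\text{tardy in layer }v)\le4\varepsilon\,w(\text{tardy}).$$

**Speed $10KZ$ suffices.** We deliver each first-pass rate on the machine chosen by its layer. On machine $i$ this rate is $\lambda_v\alpha s_i\le2KZs_i/k$, so it needs a share of at most $1/(5k)$. Each job belongs to at most $k$ layers, and each machine lies in at most $k$ sets $\mathcal A_v$. The first-pass shares therefore sum to at most $1/5$ for every job and every machine.

A second-pass job of layer $v$ must receive rate $\lambda_vKQ_v=2KZv$. A job may be running in the second pass of several layers, so let $v$ be the largest of them. Its combined rate is at most $4KZv$, because the speeds are distinct powers of two. We deliver all of this rate on the machine $i$ chosen by layer $v$. That needs a share of at most $\frac25v/s_i\le\frac25$.

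Machine $i$ receives at most one such job from each layer $v\le s_i$. Its second-pass shares therefore sum to at most $4/5$. Together with the first pass, the shares of every job and every machine sum to at most 1.

After replacing $\varepsilon$ by $\varepsilon/4$ and undoing the rounding, the algorithm is $\varepsilon$-good at speed $O(m^{k/(k+1)}/(k^2\varepsilon))$. This completes the proof of Theorem 1. ∎

## 5 Conclusion & Further Research

We have determined, up to constant factors, the speed needed to schedule jobs with linear and exponential penalties on every set of related machines, and in the worst case on machines with masks. Either unequal speeds or masks alone can force speed $\Omega(\sqrt m)$, and together they force $\Theta(m/\log^2m)$. Below our lower bounds, the competitive ratio grows as a power of the weight ratio even for a fixed number of jobs. A constant factor above them, it is at most 2 for every common nondecreasing penalty function.

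Several questions remain. On unrelated machines our bounds differ by a factor of $O(\log^2m)$. Our algorithms use job sizes and migration, and we do not know whether the same thresholds hold without them. The constants are large and have not been optimized, so exact thresholds for small processors are also open.
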